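# On the approximability of stochastic inventory planning in distribution networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inventory planning with setup costs in a tree-shaped distribution network. Demands and costs may be arbitrarily dependent, and are given by an explicit scenario tree with $N$ nodes. Quantities are integer, lead times are zero, backlogging is not allowed, and holding costs do not decrease downstream. Let $M$ be the product of $N$, the number of facilities, and a bound on the total demand. For any fixed number $L\ge2$ of echelons, we give a randomized $\mathcal O(\log^{2L-3}M)$-approximation algorithm with pseudo-polynomial expected running time, and prove that a ratio of $o(\log^{L-1}M)$ is NP-hard to achieve. For one warehouse and many retailers, without per-unit ordering costs, we obtain the ratio $\mathcal O(\log N)$ in expected polynomial time, which matches the hardness bound. For that system, every constant ratio is NP-hard to achieve even when all costs are deterministic and time-invariant.

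## 1 Introduction

Our subject is a stochastic version of the lot-sizing problem for a distribution network:

$$
\begin{array}{lll}
\min & \sum_{n=1}^T\sum_{v\in\mathcal V}\big(\phi_{vn}\mathbf 1[x_{vn}>0]+\alpha_{vn}x_{vn}+\beta_{vn}I_{vn}\big)\\
\text{s.t.} & I_{v,n-1}+x_{vn}=I_{vn}+\delta_{vn}+\sum_{w\in C(v)}x_{wn} & \forall\ v,n\\
& x_{vn},I_{vn}\in\mathbb Z_+,\quad I_{v0}=0 & \forall\ v,n.
\end{array}\tag{1}
$$

The $m$ facilities in $\mathcal V$ form a tree, and $C(v)$ is the set of facilities supplied by $v$. In period $n$, facility $v$ orders $x_{vn}$, meets the demand $\delta_{vn}$ and keeps the inventory $I_{vn}$. Its setup, unit and holding costs are $\phi_{vn}$, $\alpha_{vn}$ and $\beta_{vn}$. The leaves are *retailers*, and only they face demand. The other facilities are *warehouses*, and the root $o$ is supplied from outside. The *echelon* of $v$ is the number of facilities on the chain from $o$ to $v$, and $L$ is the largest echelon. The case $L=2$ is the one-warehouse multi-retailer problem.

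Huang and Ahmed [8] solved the problem for a single facility without setups on a scenario tree with $N$ nodes, in $\mathcal O(N^2)$ time. They proposed their algorithms as components of decomposition methods for larger planning problems. Guan and Miller [6] showed that the single-facility problem remains polynomial with setups. For deterministic data and $L=2$, Levi et al. [10] obtained the ratio 1.8 when retailer setup costs are time-invariant; without that assumption the problem is as hard as set cover (cf. [10]). Constant guarantees are also known for stationary stochastic two-echelon models [2, 7]. Under general dependence, they are known for a single facility with setups [12] and for serial systems without setups [11]. We know of no such guarantee for distribution networks with setups and general dependence. The obstacle is pooling: a warehouse must order before it knows where the stock will go.

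Here we determine how far a decomposition into single-facility problems can be taken. We assume nonnegative costs and holding costs that do not decrease downstream. Let $U$ be the sum over retailers of their largest cumulative demands, and let $M=mNU$.

- For fixed $L\ge2$, the ratio $\mathcal O(\log^{L-1}M\,\log^{L-2}m)$ is achievable in expected time polynomial in $M$ and the length of the cost data (Theorem 4.4). It is NP-hard to achieve $o(\log^{L-1}M)$ (Theorem 5.1). Thus the approximability is $(\log M)^{\Theta(L)}$.
- For $L=2$ and $\alpha=0$, the ratio $\mathcal O(\log N)$ is achievable in expected polynomial time (Theorem 4.5). This matches the hardness bound.
- For $L=2$, every constant ratio is NP-hard to achieve, even with deterministic, time-invariant costs (Theorem 5.2). So the constant guarantees of [7, 10] cannot extend to arbitrarily dependent demand unless P = NP.

For $L\ge3$, a gap remains between the exponents $L-1$ and $2L-3$.

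We use several known tools: knapsack-cover inequalities [1], their randomized rounding [9], the residual-deficit analysis of submodular covering [13], and the random shift of [10]. These tools round variables in one direction. An intermediate warehouse, however, must hold enough stock for its customers and take little enough from its supplier. We handle this by combining single-facility plans through order statistics placed at random quantiles.

## 2 Stochastic Programming Formulation

We follow the notation of [8]. The scenario tree $\mathcal T$ has $N$ nodes. Node $n$ has probability $q_n$ and parent $a(n)$, and $\mathcal P(n)$ is the path from the root to $n$. The parent of the root is an artificial node $0$. The data of node $n$ are observed before its decisions are made. The stochastic extension of (1) is

$$
\begin{array}{lll}
\min & \sum_{n\in\mathcal T}q_n\sum_{v\in\mathcal V}\big(\phi_{vn}\mathbf 1[x_{vn}>0]+\alpha_{vn}x_{vn}+\beta_{vn}I_{vn}\big)\\
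\text{s.t.} & I_{v,a(n)}+x_{vn}=I_{vn}+\delta_{vn}+\sum_{w\in C(v)}x_{wn} & \forall\ v,n\\
& x_{vn},I_{vn}\in\mathbb Z_+,\quad I_{v0}=0 & \forall\ v,n.
\end{array}\tag{2}
$$

Its optimal value is OPT. Demands are nonnegative integers, not all zero. Costs are nonnegative rationals, with $\beta_{wn}\ge\beta_{vn}$ for $w\in C(v)$.

Let $s_{vn}=\sum_{n'\in\mathcal P(n)}x_{vn'}$ be the *level* of $v$ at $n$. Let $d_{vn}$ be the cumulative demand on $\mathcal P(n)$ of the retailers at or below $v$. As in [3], define the echelon holding costs $h_{on}=\beta_{on}$ and $h_{wn}=\beta_{wn}-\beta_{vn}\ge0$ for $w\in C(v)$.

A *plan* for $v$ is an integer vector $s=(s_n)$ with $s_0=0$, $s_n\ge s_{a(n)}$ and $s_n\ge d_{vn}$. Its cost is

$$F_v(s)=\sum_{n\in\mathcal T}q_n\Big(\phi_{vn}\mathbf 1[s_n>s_{a(n)}]+\alpha_{vn}(s_n-s_{a(n)})+h_{vn}(s_n-d_{vn})\Big).$$

Eliminating the inventories turns (2) into

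$$
\begin{array}{lll}
\min & \sum_{v\in\mathcal V}F_v(s_v)\\
\text{s.t.} & s_{vn}\ge\sum_{w\in C(v)}s_{wn} & \forall\text{ warehouses }v,\ n\in\mathcal T\\
& s_v\text{ is a plan for }v & \forall\ v\in\mathcal V.
\end{array}\tag{3}
$$

Two normalizations are convenient. First, let $U_v$ be the sum of $\max_n d_{wn}$ over the retailers $w$ at or below $v$, so that $U=U_o$. Replacing every $s_{vn}$ by $\min\{s_{vn},U_v\}$ preserves feasibility and does not increase the cost. Hence some optimal solution has all levels at most $U$.

Second, in Sections 3 and 4 we assume that all retailers are in echelon $L$. This is arranged by inserting facilities with $F_v\equiv0$, which multiplies $m$ by at most $L$ and does not change OPT.

## 3 Algorithms

Both algorithms rest on the following observation. The *$j$-th order statistic* of the plans $s^1,\dots,s^k$ is the vector whose entry at $n$ is the $j$-th smallest of $s^1_n,\dots,s^k_n$.

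**Lemma 3.1** *Every order statistic $s$ of plans $s^1,\dots,s^k$ for $v$ is a plan for $v$, and $F_v(s)\le\sum_iF_v(s^i)$.*

*Proof.* The $j$-th smallest entry of a vector is a nondecreasing function of the vector. It is also 1-Lipschitz in the maximum norm. Therefore
$$0\le s_n-s_{a(n)}\le\max_i\,(s^i_n-s^i_{a(n)}).$$
This bounds the setup and unit costs. Moreover, $s_n-d_{vn}$ is one of the nonnegative numbers $s^i_n-d_{vn}$, which bounds the holding cost. $\square$

### The Relaxation

For each $v$ and $n$, the variables form a probability distribution $\pi_{vn}$ on integer pairs $(i,j)$ with $0\le i\le j$ and $d_{vn}\le j\le U$. The pair represents $(s_{v,a(n)},s_{vn})$. Let $\mu_{vn}$ be the second marginal. We require the first marginal to equal $\mu_{v,a(n)}$, where $\mu_{v0}$ is the point mass at zero.

A *sample* for $v$ is a random plan generated from the root of $\mathcal T$ downwards, using the conditional distributions of the $\pi_{vn}$. Its level at $n$ has law $\mu_{vn}$. Its expected cost $z_v$ is linear in $\pi$. We minimize $z=\sum_vz_v$ subject to the following condition, for each warehouse $v$ and node $n$:

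$$\text{there are jointly distributed }S_v\sim\mu_{vn},\ S_w\sim\mu_{wn}\ (w\in C(v))\text{ with }S_v\ge\textstyle\sum_{w}S_w.\tag{4}$$

To express (4) linearly, write $C(v)=\{w_1,\dots,w_p\}$ and introduce distributions $\lambda_1,\dots,\lambda_{p+1}$ on pairs $(i,j)\in\{0,\dots,U\}^2$ such that:

- for $\ell\le p$, $\lambda_\ell$ is supported on $i+j\le U$ and has second marginal $\mu_{w_\ell n}$;
- $\lambda_{p+1}$ is supported on $i\le j$ and has second marginal $\mu_{vn}$;
- the first marginal of $\lambda_1$ is the point mass at zero, and that of $\lambda_{\ell+1}$ is the law of $i+j$ under $\lambda_\ell$.

Here $i$ is a partial sum. Drawing the second coordinates in turn, each conditionally on the current partial sum, produces the variables in (4). An optimal solution of (3) gives a feasible point made of point masses. So this linear program, with $\mathcal O(mNU^2)$ variables, has optimal value $z\le\mathrm{OPT}$.

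We write $G_{vn}(t)=\mu_{vn}((-\infty,t])$ and $Q_{vn}(\theta)=\min\{t:G_{vn}(t)\ge\theta\}$. Condition (4) is used only through knapsack-cover inequalities.

**Lemma 3.2** *Suppose that (4) holds. Let $t$ and $r_w$, $w\in C(v)$, be integers with $\Delta=\sum_wr_w-t>0$. Then*

$$\sum_{w\in C(v)}\mathbb E\min\{\Delta,(r_w-S_w)^+\}=\sum_{w\in C(v)}\sum_{i=1}^{\Delta}G_{wn}(r_w-i)\ \ge\ \Delta\,G_{vn}(t).\tag{5}$$

*Proof.* The equality holds because $\min\{\Delta,(r-S)^+\}=\sum_{i=1}^\Delta\mathbf 1[S\le r-i]$. If $S_v\le t$, then $\sum_w(r_w-S_w)\ge\Delta$, and hence $\sum_w\min\{\Delta,(r_w-S_w)^+\}\ge\Delta$. Take expectations. $\square$

### The Multi-Echelon Algorithm

Each warehouse $v$ receives a random integer $\rho_v$, and aims for a level between the quantiles $1/\rho_v$ and $4/\rho_v$ at every node. Its customers aim for lower quantiles. Occasionally a customer aims much lower, and this frees the stock that the others need. Algorithm 1 gives the details. All draws are independent.

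**Algorithm 1** The Multi-Echelon Algorithm

1. Solve the relaxation. Set $\kappa=\lceil10\ln(2M)\rceil$ and $\rho_o=4$.
2. For each warehouse $w\ne o$, in increasing order of echelon, draw $\eta_w\in\{1,\dots,m\}$ with $\Pr(\eta_w\ge j)=1/j$. Set $\rho_w=4\kappa\rho_v\eta_w$, where $v$ supplies $w$.
3. For each warehouse $v$, let $s_v$ be the $2\kappa$-th order statistic of $\kappa\rho_v$ samples for $v$.
4. For each retailer $w$ with supplier $v$, let $s_w$ be the minimum of $\kappa\rho_v$ samples for $w$.
5. Return $s$.

### The Two-Echelon Algorithm

For $L=2$ and $\alpha=0$, we can remove the dependence on $U$ and $m$ from the ratio, and allow demands written in binary. Restrict the levels to the sets

$$\Gamma_w=\{0\}\cup\{d_{wn}:n\in\mathcal T\}\quad\text{for retailers }w,$$
$$\Gamma_o=\{0\}\cup\{d_{on}+j:\ n\in\mathcal T,\ j\in\{0,1,2,4,\dots,2^{\lceil\log_2U\rceil}\}\}.$$

The *reduced relaxation* has the variables $\pi_{vn}$ on these levels, with the same marginal constraints. In place of (4), it has the inequalities (5) for all $t\in\Gamma_o$ and $r_w\in\Gamma_w$. Let $y_{wn}$ be the probability that a sample for $w$ orders at $n$, and let $Y_{wn}=\sum_{n'\in\mathcal P(n)}y_{wn'}$.

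**Algorithm 2** The Two-Echelon Algorithm

1. Set $\kappa=\lceil11\ln(20N)\rceil$. Find a point $\pi$ that satisfies the marginal constraints and costs no more than the optimum of the reduced relaxation. At each $n$, require (5) only for $t=Q_{on}(1/4)$ and $r_w=Q_{wn}(1/\kappa)$, and only if $\Delta>0$.
2. Let $s_o$ be the maximum of $\kappa$ samples for $o$.
3. For each retailer $w$, draw $\xi_w$ uniformly from $[0,1/\kappa)$. Mark $n$ if $(Y_{w,a(n)},Y_{wn}]$ meets $\xi_w+\kappa^{-1}\mathbb Z$. Set $\hat s_{wn}=Q_{wn}(1/\kappa)$ at marked nodes and $\hat s_{wn}=\hat s_{w,a(n)}$ elsewhere, with $\hat s_{w0}=0$.
4. For each retailer $w$, let $s_w$ be the minimum of $\hat s_w$ and $\kappa$ samples for $w$.
5. Return $s$.

## 4 Validity and complexity

### Proof of Validity

Let $X$ be a sum of independent random variables in $[0,1]$. The Chernoff bounds give $\Pr(X\ge2\kappa)\le e^{-\kappa/3}$ if $\mathbb EX\le\kappa$, and $\Pr(X\le2\kappa)\le e^{-\kappa/2}$ if $\mathbb EX\ge4\kappa$. We also use

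$$\Pr(X<1)\le e\,\mathbb Ee^{-X}\le\exp\big(1-(1-e^{-1})\mathbb EX\big).\tag{6}$$

The next three lemmas concern Algorithm 1. In each we fix a warehouse $v$ and a node $n$, condition on $\rho_v$, and put $t=Q_{vn}(1/\rho_v)$.

**Lemma 4.1** *With probability at least $1-2e^{-0.3\kappa}$, we have $t\le s_{vn}\le Q_{vn}(4/\rho_v)$.*

*Proof.* A sample is below $t$ with probability less than $1/\rho_v$. So the expected number of such samples is at most $\kappa$, whereas $s_{vn}<t$ requires at least $2\kappa$ of them. The expected number of samples not exceeding $Q_{vn}(4/\rho_v)$ is at least $4\kappa$, whereas $s_{vn}>Q_{vn}(4/\rho_v)$ requires fewer than $2\kappa$. Apply the Chernoff bounds. $\square$

**Lemma 4.2** *If $v$ supplies warehouses, then $\sum_{w\in C(v)}Q_{wn}(4/\rho_w)\le t$ with probability at least $1-4e^{-0.3\kappa}$.*

*Proof.* Put
$$r_w=Q_{wn}\Big(\frac1{\kappa\rho_v}\Big),\qquad R_w=Q_{wn}(4/\rho_w)=Q_{wn}\Big(\frac1{\kappa\rho_v\eta_w}\Big)\le r_w.$$
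We may assume that $\Delta=\sum_wr_w-t>0$. The variables
$$Z_w=\frac{\min\{\Delta,r_w-R_w\}}{\Delta}=\frac1\Delta\sum_{i=1}^\Delta\mathbf 1[R_w\le r_w-i]$$
are independent and lie in $[0,1]$. If $\sum_wZ_w\ge1$, then $\sum_wR_w\le t$.

Fix $w$ and $i\ge1$, and let $p=\kappa\rho_vG_{wn}(r_w-i)$. The definition of $r_w$ gives $p<1$. The event $R_w\le r_w-i$ is the event $\eta_wp\ge1$. If $p\ge1/m$, its probability is $1/\lceil1/p\rceil\ge p/2$. So in every case its probability is at least $p/2-1/(2m)$. Summing and applying (5),
$$\sum_w\mathbb EZ_w\ \ge\ \frac{\kappa\rho_v}{2}G_{vn}(t)-\frac12\ \ge\ \frac{\kappa-1}2.$$
By (6), $\Pr(\sum_wZ_w<1)\le4e^{-0.3\kappa}$. $\square$

**Lemma 4.3** *If $v$ supplies retailers, then $\sum_{w\in C(v)}s_{wn}\le t$ with probability at least $1-mUe^{-\kappa}$.*

*Proof.* Reveal the samples in $\kappa\rho_v$ rounds, one sample per retailer in each round. Let $r_w$ be the least level at $n$ seen so far for $w$, starting from $r_w=U$. Let $\Delta=(\sum_wr_w-t)^+$, so that initially $\Delta\le mU$.

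Suppose that $\Delta>0$, and let $S_w$ be the levels in the next round. The variables $Z_w=\min\{\Delta,(r_w-S_w)^+\}/\Delta$ are conditionally independent, and (5) gives $\sum_w\mathbb EZ_w\ge1/\rho_v$. The new value of $\Delta$ is
$$\Delta\Big(1-\sum_wZ_w\Big)^+\le\Delta\prod_w(1-Z_w).$$
Its conditional expectation is at most $\Delta e^{-1/\rho_v}$. After the last round, $\mathbb E\Delta\le mUe^{-\kappa}$. Since $\Delta$ is a nonnegative integer, the claim follows. $\square$

### Complexity

Let $H_m=1+1/2+\dots+1/m$.

**Theorem 4.4** *Fix $L\ge2$. A feasible solution of (2) with cost at most*
$$16\kappa(4\kappa H_m)^{L-2}\,\mathrm{OPT}=\mathcal O(\log^{L-1}M\,\log^{L-2}m)\,\mathrm{OPT}$$
*can be found in expected time polynomial in $M$ and the encoding length of the costs and probabilities.*

*Proof.* By Lemma 3.1, every $s_v$ returned by Algorithm 1 is a plan. Suppose that the events in Lemmas 4.1–4.3 hold for all warehouses and nodes. If $v$ supplies warehouses, then
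$$s_{vn}\ge Q_{vn}(1/\rho_v)\ge\sum_{w\in C(v)}Q_{wn}(4/\rho_w)\ge\sum_{w\in C(v)}s_{wn}.$$
If $v$ supplies retailers, the same conclusion follows from Lemmas 4.1 and 4.3. Thus $s$ is feasible for (3). By the choice of $\kappa$, the failure probability is at most $6(2M)^{-3}$ for each pair $(v,n)$. There are at most $M$ pairs and $M\ge2$, so the total is less than $1/4$.

Since $\mathbb E\eta_w=H_m$, a warehouse in echelon $\ell\le L-1$ has $\mathbb E\rho_v=4(4\kappa H_m)^{\ell-1}$. Each facility therefore uses at most $4\kappa(4\kappa H_m)^{L-2}$ samples in expectation, and their number is independent of their values. By Lemma 3.1, the expected cost is at most $4\kappa(4\kappa H_m)^{L-2}z$.

By Markov's inequality, with probability at least $1/2$ the solution is feasible and costs at most four times this bound. Both properties can be checked, so we repeat steps 2–4 until they hold. The relaxation has polynomial size in $M$, and no facility uses more than $4\kappa(4\kappa m)^{L-2}$ samples. $\square$

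**Theorem 4.5** *Let $L=2$ and $\alpha=0$. A feasible solution of (2) with cost $\mathcal O(\log(2N))\,\mathrm{OPT}$ can be found in expected polynomial time, with all data written in binary.*

*Proof.* *The relaxation.* Take an optimal solution with levels at most $U$. Round the retailer levels down to $\Gamma_w$, and the warehouse levels up to $\Gamma_o$. Both roundings are monotone and fix zero, so they create no setups. They preserve the constraints of (3). The quantities $s_{wn}-d_{wn}$ do not increase, and $s_{on}-d_{on}$ at most doubles. Hence the reduced relaxation has value at most $2\,\mathrm{OPT}$.

It has polynomially many variables, and its inequalities have polynomial encoding length. Step 1 is carried out by the ellipsoid method as in [1]. The separation routine tests only the explicit constraints and the at most $N$ inequalities selected by the current point. It either accepts the point or returns a valid cut. We obtain a point of cost $z\le2\,\mathrm{OPT}$.

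*The plans $\hat s_w$.* The quantile $Q_{wn}(1/\kappa)$ is nondecreasing along paths. So $\hat s_w$ is nondecreasing and $\hat s_{wn}\le Q_{wn}(1/\kappa)$.

Let $n'$ be the last marked node on $\mathcal P(n)$, or $0$ if there is none. Then $Y_{wn}-Y_{wn'}<1/\kappa$. A sample has level at most $\hat s_{wn'}$ at $n'$ with probability at least $1/\kappa$. It changes level between $n'$ and $n$ with probability less than $1/\kappa$. So some sample has level at most $\hat s_{wn}$ at $n$, which proves $\hat s_{wn}\ge d_{wn}$.

Node $n$ is marked with probability at most $\kappa y_{wn}$. A sample has level at least $\hat s_{wn}$ at $n$ with probability at least $1-1/\kappa\ge1/2$. Consequently $\mathbb EF_w(\hat s_w)\le\kappa z_w$. By Lemma 3.1, the expected cost of $s$ is at most $2\kappa z$.

*Feasibility.* Fix $n$, and let $t$ and $r_w$ be as in step 1. We have $s_{on}<t$ with probability at most $4^{-\kappa}$, and always $s_{wn}\le r_w$. Suppose that $\Delta=\sum_wr_w-t>0$, and put $Z_w=\min\{\Delta,r_w-s_{wn}\}/\Delta$. These variables are independent. For $i\ge1$, the number $g=G_{wn}(r_w-i)$ is less than $1/\kappa$, so
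$$\Pr(s_{wn}\le r_w-i)\ge1-(1-g)^\kappa\ge(1-e^{-1})\kappa g.$$
Now (5) gives $\sum_w\mathbb EZ_w\ge(1-e^{-1})\kappa/4$. By (6), $\sum_ws_{wn}>t$ has probability at most $e^{1-0.099\kappa}$.

Summing over $n$, the solution is infeasible with probability less than $1/4$. As before, an expected number of at most two trials yields a feasible solution of cost at most $8\kappa z$. $\square$

## 5 Hardness Results

The reductions below have polynomially bounded data. They rule out deterministic algorithms unless P = NP, and randomized algorithms unless NP $\subseteq$ BPP.

Both start from the hitting set problem. We are given a set $E$ of $p\ge2$ elements and a nonempty family $\mathcal S$ of nonempty subsets of $E$. Let $\tau$ be the least size of a set that meets every $e\in\mathcal S$. We use two known results.

**(A)** There is $c>0$ for which it is NP-hard, given $\tau_0$, to distinguish $\tau\le\tau_0$ from $\tau>c\,\tau_0\ln(p+|\mathcal S|)$ [5].

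**(B)** For fixed $k\ge3$ and $\varepsilon>0$, when all members of $\mathcal S$ have size $k$, it is NP-hard to distinguish $\tau\le(\frac1{k-1}+\varepsilon)p$ from $\tau\ge(1-\varepsilon)p$ [4]. In particular, it is NP-hard to distinguish $\tau\le2p/k$ from $\tau\ge p/2$.

### The Effect of Depth

**Theorem 5.1** *For every $L\ge2$ there is $c_L>0$ such that it is NP-hard to approximate (2) with $L$ echelons within $c_L\log^{L-1}M$. This holds with $\alpha=0$, deterministic time-varying costs, demands in $\{0,1\}$, and all uncertainty resolved in period 2.*

*Proof.* Let $D=L-1$. We construct an instance with $\mathrm{OPT}=\tau^D$.

*Network.* There is a facility for each string over $E$ of length at most $D$, and the empty string is $o$. A string $v$ of length less than $D$ supplies the strings $vb$ for $b\in E$, and also a *spare* retailer $v^*$. Let $A_j$ be the number of retailers at or below a string of length $j$. Then $A_D=1$ and $A_j=pA_{j+1}+1$.

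*Demands.* The horizon is $T=D+2$. Put $t_j=D+1-j$. There is no demand in period 1, and one of $\Omega=D|\mathcal S|+1$ equally likely scenarios is revealed in period 2.

- In scenario $(j,e)$, where $0\le j<D$ and $e\in\mathcal S$, the following retailers demand one unit in period $t_j$. For each string $v$ of length $j$, they are $v^*$ and all retailers at or below the strings $vb$ with $b\notin e$. Every other retailer demands one unit in period $T$.
- In the remaining scenario, every retailer except $o^*$ demands one unit in period $T$.

*Costs.* Let $P=\Omega p^D$. A string of length $j<D$ has setup cost $P$ in periods $2,\dots,t_j$. A string of length $D$ has setup cost 1 in periods $2,\dots,T$. The holding cost is $P$ at every facility in period $T$. All other costs are zero.

*Lower bound.* A solution that ever incurs a charge $P$ costs at least $p^D\ge\tau^D$. Consider any other solution. Call a string of length $j$ *short* if its level in period 1 is less than $A_j$.

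The last scenario has total demand $A_0-1$, and no stock remains at its end. Hence $o$ is short. Now let $v$ be a short string of length $j<D$, and let $e\in\mathcal S$. In scenario $(j,e)$, facility $v$ does not order in periods $2,\dots,t_j$. Its constraint in period $t_j$ gives, for the period-1 levels,
$$A_j>s_{v1}\ge\sum_{b\in e}s_{vb,1}+(p-|e|)A_{j+1}+1.$$
Thus $vb$ is short for some $b\in e$. So $\{b:vb\text{ is short}\}$ is a hitting set. By induction, at least $\tau^D$ strings of length $D$ are short. Each of them must order after period 1 in every scenario, so the cost is at least $\tau^D$.

*Upper bound.* Let $H$ be a hitting set of size $\tau$. In period 1, give a string of length $j$ the level $A_j-1$ if it lies in $H^j$, and $A_j$ otherwise. Give the spare retailers level zero. This is feasible because $A_j-1=pA_{j+1}$.

In scenario $(j,e)$, act in period $t_j$ as follows. For each string $v$ of length $j$, raise $v^*$ and all facilities at or below the strings $vb$, $b\notin e$, to their cumulative demands. None of them has setup cost $P$ in that period. The constraint of $v$ holds: either its level is $A_j$, or $v\in H^j$ and some $vb$ with $b\in e\cap H$ has level $A_{j+1}-1$.

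In period $T$ of every scenario, raise all levels to the cumulative demands. No stock remains. The only charges are one unit setup for each string in $H^D$, so the cost is $\tau^D$.

For fixed $L$, the instance has polynomial size and $\log M=\mathcal O(\log(p+|\mathcal S|))$. The theorem follows from (A). $\square$

Since $M\ge N$, the case $L=2$ shows that the ratio in Theorem 4.5 is optimal up to a constant factor. If $L$ is unrestricted, no polylogarithmic ratio is achievable in polynomial time unless P = NP.

### Time-Invariant Costs

The previous construction relies on costs that change over time. The next one uses only the dependence among demands.

**Theorem 5.2** *For every constant $\gamma$, it is NP-hard to approximate (2) with $L=2$ within $\gamma$. This holds with $\alpha=0$, a single holding cost rate for all facilities and nodes, and deterministic, time-invariant setup costs in $\{0,1\}$.*

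*Proof.* Take an instance from (B), and set
$$B=4k^3p|\mathcal S|,\qquad u_r=B^{k+1-r}\ \ (0\le r\le k),\qquad u_{k+1}=0,\qquad A=pu_0.$$
There is a retailer for each element of $E$, and one extra retailer $*$. The setup cost is zero at $*$ and 1 at every other facility.

*Demands.* The *main scenario* has probability $1/2$. In its period $r=1,\dots,k+1$, every retailer in $E$ demands $u_{r-1}-u_r$.

For each $r\in\{1,\dots,k\}$ and $e\in\mathcal S$, a branch $(r,e)$ of probability $1/(2k|\mathcal S|)$ leaves the main scenario after period $r$. It proceeds as follows.

1. In period $r+1$, each retailer in $E\setminus e$ demands $u_r$.
2. Retailer $*$ then demands one unit per period for $J$ periods. Here $J$ is uniform on $\{0,\dots,u_r\}$ and is learned only when the run ends.
3. In the following period, each retailer in $e$ demands $u_r$.

There is no other demand. The total demand is $A$ in the main scenario and $A+J$ in a branch. All demand occurs by period $t^*=k+2+u_1$, and every scenario has probability at least $\omega=1/(2k|\mathcal S|(u_1+1))$.

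Set the holding cost rate to $\beta=1/(At^*)$ and the horizon to $T=t^*+\lceil kp/(\omega\beta)\rceil$. For fixed $k$, the tree and all numbers have polynomial size.

*A small hitting set gives a cheap solution.* Let $H$ be a hitting set with $|H|\le2p/k$. The warehouse orders $A$ in period 1 and ships $u_0$ to each retailer in $E\setminus H$. The retailers in $H\cup\{*\}$ receive exactly their demand in each period.

In branch $(r,e)$, after period $r+1$, the warehouse holds $|H\cap e|u_r\ge u_r$. This covers the demand of $*$. When the run ends, the warehouse orders $J$ more units, and no stock remains.

In every scenario there are at most two warehouse setups and at most $p+k|H|\le3p$ charged retailer setups. The holding cost is at most $\beta At^*=1$. So $\mathrm{OPT}\le3p+3\le4p$.

*Without a small hitting set, every solution is expensive.* Suppose that $\tau\ge p/2$ and that some solution costs less than $kp/4$.

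At a node in period at most $t^*$, the warehouse level cannot exceed the total demand of any scenario through that node. Otherwise a unit is held from $t^*$ to $T$ in that scenario, at an expected cost of at least $\omega\beta(T-t^*)\ge kp$.

Call a retailer in $E$ *ready at $r$* if its level in period $r$ of the main scenario is at least $u_0-u_{r+1}$. We claim that, for $1\le r\le k$, no $e\in\mathcal S$ consists entirely of retailers ready at $r$.

Suppose that some $e$ does. Let $n_j$ be the node of branch $(r,e)$ in period $r+1+j$ at which $*$ has demanded $j$ units. The scenario with $J=j$ passes through $n_j$. Together with the warehouse constraint at $n_j$, this gives
$$A+j-ku_{r+1}\ \le\ s_{o,n_j}\ \le\ A+j.$$
The warehouse must therefore order at least once in every $ku_{r+1}+1\le2ku_r/B$ consecutive steps of the run. So it orders at no fewer than $B/(4k)=k^2p|\mathcal S|$ of the nodes $n_1,\dots,n_{u_r/2}$. Each of these nodes has probability at least $1/(4k|\mathcal S|)$. The resulting cost is at least $kp/4$, a contradiction. This proves the claim.

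Thus, for each $r=1,\dots,k$, the retailers that are not ready at $r$ form a hitting set, and there are at least $p/2$ of them. Each must order in period $r+1$ of the main scenario, at a node of probability at least $1/2$. These setups cost at least $kp/4$ in total, again a contradiction.

It is therefore NP-hard to distinguish $\mathrm{OPT}\le4p$ from $\mathrm{OPT}\ge kp/4$. Choose $k\ge3$ with $k>16\gamma$. $\square$
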